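# Using One Shared Gaussian to compute the Inherent Structure Capacity of RBMs

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of stable states of a Restricted Boltzmann Machine (RBM) with random weights is one indicator of its representational power. Bansal, Anand and Bhattacharyya measure it by the *Inherent Structure Capacity* (**ISC**). Their main theorem bounds the **ISC** of a single layer RBM from above and below, using a chain of normal approximations. We give a short proof that uses no approximation and in which the two bounds coincide. The row sums and the column sums of a Gaussian matrix are independent once the total is known, and this turns the expected count into one explicit integral. We also derive the saturation limit with a rate, and finite-sum bounds that determine **ISC** to within $O(\log n/n)$ for $n$ visible units and any number of hidden units.

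## 1 Introduction

An RBM with enough hidden units can approximate any distribution on binary vectors [5]. This says little about what a typical RBM of a given size can represent. Motivated by the inherent structures of Stillinger and Weber [10], Bansal, Anand and Bhattacharyya [2] proposed counting the local minima of the energy under a Gaussian prior on the weights. Their main theorem places the expected count between two functions, from which they conclude that the capacity of one hidden layer saturates near $0.585$.

Their argument conditions on one stability constraint after another and tracks the resulting skew-normal and truncated normal laws. It replaces these laws by normal ones and discards correlations. Can the count be obtained without these steps?

This paper shows that it can.

1. We prove the main theorem of [2] in its sharpest form, with equal upper and lower bounds, for all layer sizes (Theorem 1). The complete proof is in Sections B–D. It consists of one counting step and one covariance computation.
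2. We obtain the saturation limit, with a rate, from Chebyshev's inequality (Corollary 1).
3. The bounds in [2] are finite sums built from the error function. For readers who prefer that form, we derive such bounds with ratio below $7\sqrt n$ (Theorem 2). Theorem 1 does not depend on this part.

## 2 Model Definition and Notations

We work in the setting of the theorem in [2]. The machine $\mathrm{RBM}_{n,m}$ has $n\ge1$ visible units, $m\ge1$ hidden units, zero biases and energy
$$E(\mathbf v,\mathbf h)=-\mathbf v^TW\mathbf h,\qquad \mathbf v\in\{0,1\}^n,\quad \mathbf h\in\{0,1\}^m .$$
The weights $w_{ij}$ are independent $\mathcal N(0,\sigma^2)$ variables. Rescaling $W$ does not move the local minima, so we take $\sigma=1$.

**Definition 1 (One-flip Stable States).** A state $(\mathbf v,\mathbf h)$ is *one-flip stable* if changing any single coordinate strictly increases the energy.

**Definition 2 (Inherent Structure Capacity [2, Definition 5]).** Let $N(n,m)$ be the expected number of vectors $\mathbf v$ for which some state $(\mathbf v,\mathbf h)$ is one-flip stable. The **ISC** is
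$$\mathcal C(n,m)=\tfrac1n\log_2N(n,m).$$
The capacity $\mathcal C(n,m_1,m_2)$ of a machine with two hidden layers is defined likewise, with $\mathbf h$ ranging over both layers.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. We put $\phi_+=\phi\,\mathbf 1_{(0,\infty)}$ and write $\phi_+^{*k}$ for its $k$-fold convolution.

## 3 Problem Statement

Theorem 1 of [2] asserts that
$$\tfrac1n\log_2L(n,m)\le\mathcal C(n,m)\le\tfrac1n\log_2U(n,m)\tag{1}$$
for some non-trivial positive functions $L$ and $U$. The term "non-trivial" is not defined there. The functions constructed in the proof are explicit and have a common limit as $m\to\infty$. We therefore ask for explicit functions that have a common limit, satisfy (1) for all $n,m\ge1$, and are as close together as possible.

The particular expressions in the proof in [2] cannot serve, since neither satisfies (1) for all $n,m$ (Section 7).

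### 3.1 Related Work

The proof in [2] is the only earlier one known to us. The reduction to a question about positive row and column sums comes from that paper. We reprove it in symmetric form as Lemma 1.

Counts of one-flip stable states in spin glasses go back to Tanaka and Edwards [11] and Bray and Moore [4]. Addario-Berry, Devroye, Lugosi and Oliveira [1] treated the Sherrington–Kirkpatrick model rigorously, using sums of half-normal variables and their exponential moments. McKenna and Wu [7] handle many models by conditioning on shared Gaussian variables that make all local fields independent. We also condition on a shared Gaussian. Here it separates the two layers, while the fields within a layer remain dependent.

The closest work in method is that of Bhamidi, Dey and Nobel [3]. They study submatrices of a Gaussian matrix that are locally optimal under row and column swaps. Their tools include the classical analysis of variance decomposition and the gap between the mean and the minimum of a normal sample. The law of this gap was studied by McKay [6] and Nair [8]. Our Lemma 2 applies these known tools, and the contribution is the observation that they give **ISC** exactly. Lemma 3 also uses standard exponential tilting and Prékopa's theorem [9].

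## 4 Inherent structures as positive submatrices

A state selects the submatrix of $W$ indexed by its active units. Stability requires all row and column sums of this submatrix to be positive. Each inactive unit adds an independent sign condition.

Let $q(r,l)$ be the probability that an $r\times l$ matrix of independent standard normal entries has all its row sums and column sums positive.

**Lemma 1.** *For all $n,m\ge1$,*
$$N(n,m)=\sum_{r=1}^n\sum_{l=1}^m\binom nr\binom ml\,2^{r-n}\,2^{l-m}\,q(r,l).$$

*Proof.* Given in Section B. ∎

## 5 Computing the capacity of $\mathrm{RBM}_{n,m}$

### 5.1 An exact expression for ISC

The weights in Lemma 1 split into a visible factor and a hidden factor. The next lemma does the same for $q(r,l)$, under an integral.

For $z\in\mathbb R^k$ with average $\bar z$, put $D(z)=\sqrt k\,(\bar z-\min_iz_i)$. Let $F_k(t)=P(D(Z)<t)$, where $Z$ is a standard normal vector in $\mathbb R^k$. Note that $F_k(t)=0$ for $t\le0$.

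**Lemma 2.** *For all $r,l,k\ge1$,*
$$q(r,l)=\int_0^\infty\phi(t)F_r(t)F_l(t)\,dt,\qquad\text{and}\qquad \phi(t)F_k(t)=\sqrt k\,\phi_+^{*k}(\sqrt k\,t)\ \text{ for almost all }t.$$

*Proof.* Given in Section C. ∎

**Theorem 1 (ISC of $\mathrm{RBM}_{n,m}$).** *Let*
$$g_n(t)=\sum_{k=1}^n\binom nk2^{k-n}\sqrt k\,\phi_+^{*k}(\sqrt k\,t).$$
*For all $n,m\ge1$, both inequalities in (1) hold, with equality, for*
$$L(n,m)=U(n,m)=\int_0^\infty\frac{g_n(t)\,g_m(t)}{\phi(t)}\,dt .$$

*Proof.* Given in Section D. ∎

### 5.2 Saturation of a single hidden layer

Put $K_n=1.5^n-2^{-n}$.

**Corollary 1 (Large $m$ limit).** *For all $n,m\ge1$,*
$$\Big(1-\frac{\pi n^2}{m}\Big)K_n\le N(n,m)\le K_n .$$
*Hence $\lim_{m\to\infty}\mathcal C(n,m)=\log_21.5+\frac1n\log_2(1-3^{-n})$.*

*Proof.* Given in Section E. ∎

*Remark.* Corollary 1 of [2] gives the limit as $\log_21.5\approx0.585$. The exponentially small second term is missing there because a sum over $r\ge1$ is evaluated as if it included $r=0$.

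### 5.3 Bounds in the form of finite sums

The integral and the convolutions can be removed at a small cost. Put $H_k(x)=\Phi(x/\sqrt k)^k$ and
$$Q(r,l)=\inf_{b\ge0}\ \sup_{a\in\mathbb R}\ e^{-ab}H_r(a)H_l(b).$$

**Lemma 3.** *For all $r,l\ge1$,*
$$e^{-1/2}Q(r,l)\le q(r,l)\le4\sqrt r\,Q(r,l)\qquad\text{and}\qquad Q(r,l)\le2^{-l}\,\Phi\Big(\sqrt{\tfrac{2l}{\pi r}}\Big)^r .$$

*Proof.* Given in Section F. ∎

**Theorem 2 (Finite-sum bounds).** *Let $S(n,m)$ be the sum in Lemma 1 with $Q$ in place of $q$. Then (1) holds for all $n,m\ge1$ with*
$$L=\max\Big\{e^{-1/2}S,\ \Big(1-\frac{\pi n^2}m\Big)K_n\Big\},\qquad U=\min\big\{4\sqrt n\,S,\ K_n\big\}.$$
*These functions satisfy $U/L<7\sqrt n$, and both tend to $K_n$ as $m\to\infty$.*

*Proof.* Lemmas 1 and 3 give $e^{-1/2}S\le N\le4\sqrt n\,S$, and $4\sqrt e<7$. Corollary 1 gives the other two bounds and the limit. ∎

## 6 ISC of two-layer architectures

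As observed in [2], a machine with hidden layers of sizes $m_1$ and $m_2$ has the same graph as $\mathrm{RBM}_{n+m_2,m_1}$. This yields Corollary 2 of [2] without its restrictions on the layer widths.

**Corollary 2 (Two hidden layers).** *For $n,m_1\ge1$ and $m_2\ge0$,*
$$\mathcal C(n,m_1,m_2)\le\tfrac1n\log_2N(n+m_2,m_1)\le\frac{\min(m_1,\,n+m_2)}n\,\log_21.5 .$$

*Proof.* Distinct visible vectors come from distinct stable states, and $N(n+m_2,m_1)$ is the expected number of stable states (Section B). By Theorem 1, $N$ is symmetric in its arguments, so Corollary 1 applies to either one. ∎

We make no claim about the other two-layer statements in [2].

## 7 Checks and Comparisons

### 7.1 Small cases

Since $g_1=\phi_+$, Theorem 1 gives $N(n,1)=\int g_n=1-2^{-n}$. This agrees with a direct count. With one hidden unit, there is almost surely exactly one stable state unless all weights are negative.

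Since $F_2=2\Phi-1$ on $(0,\infty)$, we have $g_2=2\phi\Phi$ there. Thus $N(2,2)=\int_0^\infty4\phi\,\Phi^2=7/6$.

### 7.2 Comparison with the earlier expressions

In our notation, the upper expression in the proof in [2] is
$$U_0(n,m)=\sum_{r=1}^n\sum_{l=1}^m\binom nr\binom ml2^{r-n}\,2^{-m}\,\Phi\Big(\sqrt{\tfrac{2l}{\pi r-2}}\Big)^r .$$

**Proposition 1.** *We have $N(n,m)\le4\sqrt n\,U_0(n,m)$ for all $n,m\ge1$. However, $N(2,m)>U_0(2,m)$ for all sufficiently large $m$.*

*Proof.* Given in Section G. ∎

The lower expression in [2] can be checked numerically at $(n,m)=(5,1)$. Its products for $r=1,\dots,5$ are approximately $0.9072$, $0.5050$, $0.2566$, $0.1284$ and $0.0640$. The expression is then about $31.06/32$, which exceeds $N(5,1)=31/32$. This case is outside the regime of many active hidden units for which the expression was designed.

**Discussion.** The earlier expressions are best regarded as approximations. The theorem they were meant to establish is true, by Theorem 1 or by Theorem 2.

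## 8 Conclusion

The stability conditions on the two layers of an RBM interact through one Gaussian variable, the total weight of the active submatrix. Conditioning on it gives **ISC** exactly and replaces the separate upper and lower estimates of [2] with one computation.

---

# Supplementary material

## A Preliminary Facts and Notations

Theorem 1 needs only the first two of these facts.

1. Jointly Gaussian vectors that are uncorrelated are independent. In particular, if $Z$ is standard normal in $\mathbb R^k$, then $\sqrt k\,\bar Z$ is standard normal and independent of $(Z_i-\bar Z)_i$. It is therefore independent of $D(Z)$.
2. For $z\in\mathbb R^k$ and real $x$, all $z_i$ exceed $-x/\sqrt k$ if and only if $D(z)<\sqrt k\,\bar z+x$. This is immediate from the definition of $D$.
3. $\phi(t-b)=\phi(t)\,e^{bt-b^2/2}$.
4. $\log\Phi$ is concave, and hence so is $\log H_k$. The tangent at $0$ gives $H_k(x)\le2^{-k}e^{\beta_kx}$, where $\beta_k=\sqrt{2k/\pi}$.
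5. *Prékopa's theorem* [9]. If $u(x,w)$ is log-concave on $\mathbb R\times\mathbb R^d$, then $x\mapsto\int u(x,w)\,dw$ is log-concave.

## B Proof of Lemma 1

Let $A$ and $B$ be the supports of $\mathbf v$ and $\mathbf h$, of sizes $r$ and $l$. Flipping $v_i$ changes the energy by $(2v_i-1)\sum_{j\in B}w_{ij}$. Flipping $h_j$ changes it by $(2h_j-1)\sum_{i\in A}w_{ij}$. The state is stable exactly when all these changes are positive. In a stable state, therefore, $A$ and $B$ are non-empty and $\mathbf v$ determines $\mathbf h$. So $N(n,m)$ is the expected number of stable states.

Fix non-empty $A$ and $B$. The conditions for $i\in A$ and $j\in B$ involve only the entries in $A\times B$, and together have probability $q(r,l)$. The condition for $i\notin A$ involves only $\{i\}\times B$, and the condition for $j\notin B$ involves only $A\times\{j\}$. Each of these has probability $1/2$.

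These sets of entries are disjoint, so the state is stable with probability $2^{r-n}2^{l-m}q(r,l)$. Summing over $A$ and $B$ proves the lemma. ∎

## C Proof of Lemma 2

For an $r\times l$ standard normal matrix, normalize the row sums, the column sums and the total:
$$X_i=\frac1{\sqrt l}\sum_jw_{ij},\qquad Y_j=\frac1{\sqrt r}\sum_iw_{ij},\qquad G=\sqrt r\,\bar X=\sqrt l\,\bar Y .$$
Each of $X$ and $Y$ is a standard normal vector. By Fact 2,
$$q(r,l)=P\big(D(X)<G,\ D(Y)<G\big).$$

The covariance $\operatorname{Cov}(X_i,Y_j)=1/\sqrt{rl}$ does not depend on $i$. Hence $(X_i-\bar X)_i$ is uncorrelated with $Y$, and $D(X)$ is independent of $Y$. By Fact 1, $G$ and $D(Y)$ are independent functions of $Y$. So $D(X)$, $D(Y)$ and $G$ are mutually independent, and conditioning on $G$ gives the first formula.

For the second formula, compute the density of the measure $P(\sqrt k\,\bar Z\in dt,\ \text{all }Z_i>0)$ in two ways. By Facts 1 and 2 it is $\phi(t)F_k(t)$. Since the $Z_i$ are independent and $\sqrt k\,\bar Z=(Z_1+\dots+Z_k)/\sqrt k$, it is also $\sqrt k\,\phi_+^{*k}(\sqrt k\,t)$. ∎

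## D Proof of Theorem 1

Insert the first formula of Lemma 2 into Lemma 1. The double sum factors:
$$N(n,m)=\int_0^\infty\phi(t)\Big[\sum_{r=1}^n\binom nr2^{r-n}F_r(t)\Big]\Big[\sum_{l=1}^m\binom ml2^{l-m}F_l(t)\Big]dt .$$
By the second formula of Lemma 2, the brackets equal $g_n/\phi$ and $g_m/\phi$ almost everywhere. ∎

## E Proof of Corollary 1

Fix $\mathbf v$ with support $A$ of size $r\ge1$, and put $C_j=\sum_{i\in A}w_{ij}$. The only possible hidden vector is $h_j=\mathbf 1[C_j>0]$, and it satisfies the hidden conditions almost surely. Put $\xi_i=\sum_jw_{ij}h_j$ and $p_r=P(\xi_i>0\text{ for all }i\in A)$.

This event depends only on the rows in $A$, and it forces $\mathbf h\ne0$. Given those rows, each $i\notin A$ then has $\xi_i<0$ independently with probability $1/2$. Hence
$$N(n,m)=\sum_{r=1}^n\binom nr2^{r-n}p_r .\tag{2}$$

For $i\in A$, the $m$ terms $w_{ij}h_j$ are independent. By symmetry among the rows in $A$, each has mean $\mathbb E[\max(C_j,0)]/r=1/\sqrt{2\pi r}$. By the symmetry $W\mapsto-W$, each has second moment $1/2$. Chebyshev's inequality gives
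$$P(\xi_i\le0)\le\frac{m/2}{m^2/(2\pi r)}=\frac{\pi r}m .$$
By the union bound, $1-\pi n^2/m\le p_r\le1$. The weights in (2) sum to $K_n$, which proves the corollary. ∎

## F Proof of Lemma 3

Facts 1 and 2 give, for every real $x$,
$$\int\phi(t-x)F_k(t)\,dt=P\big(\text{all }Z_i>-x/\sqrt k\big)=H_k(x).\tag{3}$$
Similarly, by the independence shown in Section C,
$$J(x):=\int\phi(t)F_r(t+x)F_l(t)\,dt=P\big(\text{all }X_i>-x/\sqrt r,\ \text{all }Y_j>0\big).\tag{4}$$
Write $q=q(r,l)=J(0)$ and $\Psi(b)=\sup_ae^{-ab}H_r(a)H_l(b)$.

For $b\ge0$, put $f(t)=e^{-bt}F_r(t)$ and $c=e^{b^2/2}H_l(b)$. Let $T$ have density $\phi(t-b)F_l(t)/H_l(b)$, which integrates to one by (3). Let $G'$ be an independent standard normal variable. Fact 3 gives
$$c\,\mathbb Ef(T+x)=e^{-bx}J(x).\tag{5}$$
Fact 3 and (3) give $\mathbb Ef(G'+a+b)=e^{-ab-b^2/2}H_r(a)$, and therefore
$$c\,\sup_s\mathbb Ef(G'+s)=\Psi(b).\tag{6}$$
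We compare these two averages of $f$.

**Lower bound.** The inequalities in (4) define a convex set of pairs $(x,W)$, so $J$ is log-concave by Fact 5. It is also positive and non-decreasing. Choose $b\ge0$ to be the slope of a supporting line of $\log J$ at $0$. Then $J(x)\le qe^{bx}$, and (5) gives
$$q\ge c\,\mathbb Ef(T+x)\quad\text{for every }x.\tag{7}$$

By Fact 3 and (3), $\mathbb Ee^{\theta T}=e^{\theta b+\theta^2/2}H_l(b+\theta)/H_l(b)$. Hence $\operatorname{Var}T=1+(\log H_l)''(b)\le1$. Put $T_0=T-\mathbb ET$. By Jensen's inequality, the density of $T_0+G'$ at $z$ satisfies
$$\mathbb E\,\phi(z-T_0)=\phi(z)\,\mathbb Ee^{zT_0-T_0^2/2}\ge e^{-1/2}\phi(z).$$
Averaging (7) over $x=G'+s-\mathbb ET$ now gives $q\ge e^{-1/2}c\,\mathbb Ef(G'+s)$ for every $s$. By (6), $q\ge e^{-1/2}\Psi(b)\ge e^{-1/2}Q(r,l)$.

**Upper bound.** First let $0\le b\le\beta_r$. Since $F_r$ is non-decreasing, $f(s+z)\ge e^{-\beta_rz}f(s)$ for $z\ge0$. Thus $\mathbb Ef(G'+s)\ge\kappa f(s)$, where
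$$\kappa=\int_0^\infty\phi(z)e^{-\beta_rz}\,dz\ \ge\ \frac1{\sqrt r}\int_0^\infty\phi(u)e^{-u\sqrt{2/\pi}}\,du\ \ge\ \frac{e^{-2/\pi}}{2\sqrt r}\ >\ \frac1{4\sqrt r}.$$
The first inequality substitutes $z=u/\sqrt r$ and uses $\phi(u/\sqrt r)\ge\phi(u)$. The second is Jensen's inequality for the density $2\phi_+$. By (5) and (6),
$$q=c\,\mathbb Ef(T)\le c\sup f\le4\sqrt r\,\Psi(b).$$

For $b>\beta_r$, taking $a=0$ gives $\Psi(b)\ge2^{-r}H_l(\beta_r)$, and the right side equals $\Psi(\beta_r)$ by Fact 4. So $q\le4\sqrt r\,\Psi(b)$ for all $b\ge0$, as required.

**Bound on $Q$.** Take $b=(\log H_r)'(\beta_l)>0$. By concavity, the supremum defining $\Psi(b)$ is attained at $a=\beta_l$. Fact 4 then gives
$$Q(r,l)\le e^{-\beta_lb}H_r(\beta_l)H_l(b)\le2^{-l}H_r(\beta_l)=2^{-l}\,\Phi\Big(\sqrt{\tfrac{2l}{\pi r}}\Big)^r .\qquad∎$$

## G Proof of Proposition 1

The last bound in Lemma 3 gives $S\le U_0$. Hence $N\le4\sqrt n\,S\le4\sqrt n\,U_0$.

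Now let $n=2$. By (2), $N(2,m)=p_1+p_2$, where $p_1=1-2^{-m}$. For $r=2$, Markov's inequality and Fact 3 give
$$P(\xi_i\le0)\le\mathbb Ee^{-\xi_i}=\Big(\tfrac12+e^{1/2}\,\Phi\big(-1/\sqrt2\big)\Big)^m<0.8953^m,$$
since $e^{1/2}\Phi(-1/\sqrt2)=0.39528\ldots$. So $p_2\ge1-2\cdot0.8953^m$.

The terms of $U_0(2,m)$ with $r=1$ sum to at most $p_1$. For the terms with $r=2$, put $x_l=\sqrt{l/(\pi-1)}$. As $l\to\infty$,
$$\Phi(-x_l)^{1/l}\to e^{-1/(2\pi-2)}=0.7917\ldots.$$
So there is an $\varepsilon>0$ with $\Phi(-x_l)\ge\varepsilon\cdot0.791^l$ for all $l\ge0$. Since $\Phi^2\le\Phi$, the terms with $r=2$ sum to at most
$$\sum_{l=0}^m\binom ml2^{-m}\big(1-\varepsilon\cdot0.791^l\big)=1-\varepsilon\cdot0.8955^m .$$
Therefore $N(2,m)-U_0(2,m)\ge\varepsilon\cdot0.8955^m-2\cdot0.8953^m$, which is positive for all large $m$. ∎
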